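# An accelerated projection-type method with adaptive step-sizes for smooth or nonvanishing pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider solvable variational inequalities whose operator is pseudo-monotone on a Hilbert space and Lipschitz continuous on bounded sets. Assuming also that the norm of the operator is weakly lower semicontinuous, Thong, Vuong, Anh and Muu obtained weak convergence of a projection method, together with the rate $O(1/N)$ for the smallest squared residual after $N$ projections. We give a method that keeps this rate and converges strongly without the semicontinuity assumption. Our main result is that its rate is $o(1/N^2)$ in each of two cases: the operator does not vanish at the limit, or the operator has a derivative that is Lipschitz continuous on bounded sets. The method uses no derivatives and no constants of the problem. In both cases, no deterministic method has a better dimension-free exponent, even on affine monotone problems.

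**Keywords** Variational inequality · pseudo-monotonicity · projection methods · acceleration · strong convergence

**Mathematics Subject Classification (2020)** 47J20 · 47J25 · 65K15 · 68Q25

## 1 Introduction

Pseudo-monotone variational inequalities (VIs) arise in fractional programming and in economic equilibrium. Several projection methods designed for monotone VIs still converge on this larger class, see [22,24]. The known rates for the two classes are, however, different.

For monotone Lipschitz continuous operators, the squared residual can be reduced to $O(1/N^2)$ with $N$ projections and operator evaluations [5,6,11,26]. For pseudo-monotone operators the standard rate is $O(1/N)$, see Dang and Lan [10]. Thong, Vuong, Anh and Muu [22] obtained this rate for an inertial projection and contraction method that needs no Lipschitz constant. Their main theorem gives weak convergence when the operator $F$ is pseudo-monotone on the Hilbert space and Lipschitz continuous on bounded sets, and $\|F(\cdot)\|$ is weakly lower semicontinuous.

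Much of the later work weakens the hypothesis and keeps the rate. The bound $O(1/N)$ holds under the weak Minty condition [1,4,18], and Böhm [4] asks whether it can be accelerated in that setting. Faster methods under the Minty condition are known, but they use derivatives and solve an auxiliary VI in each iteration [15], or have a cost that depends on the dimension [3]. This leads to the following question: *Can a projection method solve pseudo-monotone VIs in Hilbert spaces at the rate available for monotone VIs?*

We answer it affirmatively for two classes of problems. Let $F$ be pseudo-monotone on the whole space and Lipschitz continuous on bounded sets, and let the VI be solvable. Our algorithm either stops at a solution or converges strongly to the solution $\varphi^*$ nearest to the starting point (Theorem 1). Its smallest squared residual after $N$ projections onto the feasible set is $O(1/N)$ (Theorem 2). The main result, Theorem 3, improves this to $o(1/N^2)$ if

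- $F\varphi^*\neq0$, with no further regularity; or
- $F$ is differentiable and $F'$ is Lipschitz continuous on bounded sets.

The first case includes every problem in which $F$ has no zero in the feasible set. The same algorithm covers all cases, and we also give nonasymptotic bounds. We know of no published dimension-free first-order rate of this order for either class.

The main new ingredients are two inequalities of the form
$$\langle Fy-Fu,y-u\rangle\ge-\omega\,|\langle Fu,y-u\rangle|.$$
The factor $\omega$ is small when $\|y-u\|$ is small relative to $\|Fu\|$ (Lemma 7) or, for smooth operators, relative to $\|F'(u)\|$ (Lemma 8). In particular, a smooth pseudo-monotone operator is nearly monotone wherever its derivative is large. Wherever its derivative is small, long steps are admissible.

Section 2 collects notation and two classical facts. Section 3 introduces the algorithm and proves its convergence. The accelerated rates are proved in Section 4, and their sharpness is discussed in Section 5. Section 6 concludes.

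## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection, and $\mathbb B[x,r]$ is a closed ball. Given $F:H\to H$, the problem VI$(F,C)$ asks for $p\in C$ with
$$\langle Fp,y-p\rangle\ge0\quad\forall y\in C.\tag{1}$$
Its solution set is denoted by $\Omega$.

**Definition 1** The operator $F$ is *pseudo-monotone* if, for all $x,y\in H$, the inequality $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$.

**Definition 2** We call $(x,v)\in C\times H$ a *pair* if $v-Fx$ belongs to the normal cone $N_C(x)$, that is,
$$\langle Fx-v,y-x\rangle\ge0\quad\forall y\in C.\tag{2}$$
The number $\|v\|$ is the *residual* of the pair.

Every pair satisfies $\|x-P_C(x-Fx)\|\le\|v\|$. The quantity estimated in [22, Theorem 2] is, for large indices and up to constant factors, the squared residual of a pair.

**Lemma 1** ([9, Lemma 2.1]) *If $F$ is continuous and pseudo-monotone, then $\Omega=\{p\in C:\langle Fy,y-p\rangle\ge0\ \forall y\in C\}$. In particular, $\Omega$ is closed and convex.*

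**Lemma 2** (Hartman–Stampacchia, see [14, Chapter I]) *Let $K\subset H$ be the convex hull of finitely many points and let $G:K\to H$ be continuous. Then VI$(G,K)$ has a solution.*

In Sections 3 and 4 we assume:

**(A)** $F$ is pseudo-monotone on $H$ and Lipschitz continuous on bounded subsets of $H$, and $\Omega\ne\emptyset$.

## 3 The Algorithm and Convergence Analysis

We begin with a procedure that attempts to find a pair $(\bar x,\bar v)$ for which $\lambda\bar v+\bar x-t$ is small.

**Procedure 1**

**Step 0.** The input consists of a pair $(x,v)$ with $v\ne0$, a point $t\in H$ and a number $\lambda>0$. Set $r=\lambda\|v\|+\|x-t\|$ and $J=0$.

**Step 1** (pass $J$). Set $\nu=4^{-J}\lambda$ and $z_0=x$. For $j=0,\dots,J$, set
$$q_j=4^{j-J},\qquad c_j=4^{-j}t+(1-4^{-j})z_j,$$
and obtain $z_{j+1}$ from $z_j$ by applying $(50+5j)/q_j$ times the *inner step* $z\mapsto z^+$ given by
$$\hat y=\frac{z-\nu Fz+q_jc_j}{1+q_j},\qquad y=P_C\hat y,\qquad z^+=P_{\mathbb B[x,2r]}\big(y-\nu(Fy-Fz)\big).\tag{3}$$
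Finish with one more inner step, with $j=J$ and $z=z_{J+1}$.

In every inner step, test whether
$$\|y-x\|\le3r\quad\text{and}\quad\nu\|Fy-Fz\|\le\tfrac12\|y-z\|.\tag{4}$$
As soon as (4) fails, abandon the pass, increase $J$ by one and restart Step 1.

**Step 2.** With $y,\hat y$ from the last inner step, return the pair
$$(\bar x,\bar v)=\big(y,\ Fy+2(\hat y-y)/\nu\big).$$

**Algorithm 1**

**Step 0.** Choose $\varphi_1\in C$, $\lambda_1>0$ and $\theta\in[0,1]$. Set $s_1=t_1=\varphi_1$, $v_1=F\varphi_1$ and $n=1$.

**Step 1.** If $v_n=0$, stop: $s_n\in\Omega$. Otherwise set $r_n=\lambda_n\|v_n\|+\|s_n-t_n\|$, and let $(\bar x,\bar v)$ be the output of Procedure 1 for $(s_n,v_n)$, $t_n$, $\lambda_n$.

**Step 2** (null iteration). If $\|\lambda_n\bar v+\bar x-t_n\|>r_n/20$, set
$$\lambda_{n+1}=\lambda_n/2,\qquad(\varphi_{n+1},t_{n+1},s_{n+1},v_{n+1})=(\varphi_n,t_n,s_n,v_n).$$

**Step 3** (serious iteration). Otherwise set $\lambda_{n+1}=2\lambda_n$, $(s_{n+1},v_{n+1})=(\bar x,\bar v)$ and
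$$\varphi_{n+1}=P_{E_n}\varphi_1,\qquad t_{n+1}=\varphi_{n+1}+\theta(\varphi_{n+1}-\varphi_n),$$
where
$$E_n=\{z:\langle\bar v,z-\bar x\rangle\le0\}\cap Q_n\cap\bigcap_{i\ge0,\ 2^i\le n}Q_{2^i},\qquad Q_k=\{z:\langle z-\varphi_k,\varphi_1-\varphi_k\rangle\le0\}.$$

In either case, increase $n$ by one and return to Step 1.

**Remark 1** An inner step costs one projection onto $C$ and two evaluations of $F$, as does an iteration in [22]. All our rates count inner steps, including those of abandoned passes and null iterations. The remaining projections are onto a ball and onto an intersection of at most $3+\log_2n$ half-spaces.

**Remark 2** The components of the algorithm have precedents. Formula (3) is a step of Tseng's method [23] for a regularized problem. Increasing the regularization geometrically in order to reduce a residual is an idea of Allen-Zhu [2], used for saddle problems in [8]. Step 3 follows Haugazeau [12] and Solodov and Svaiter [20], and earlier cuts are retained for nonmonotone problems in [21,25]. Running a fast method until it visibly fails is the strategy of [7] for nonconvex minimization.

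**Lemma 3** *Let $F$ be $\ell$-Lipschitz continuous on $\mathbb B[x,3r]$. Then Procedure 1 ends after at most $100(1+8\lambda\ell)$ inner steps, and $\|\bar x-x\|\le3r$.*

*Proof* Consider a pass with $\nu\ell\le1/2$, and write $q=q_j$. By (2),
$$x=P_C\Big(x+\frac{\nu}{1+q}(v-Fx)\Big).$$
The points $z$ and $z_j$ lie in $\mathbb B[x,2r]$. Since $P_C$ is nonexpansive,
$$\begin{aligned}(1+q)\|y-x\|&\le\big\|z-x-\nu(Fz-Fx)+4^{-J}(t-x-\lambda v)+(q-4^{-J})(z_j-x)\big\|\\&\le(3+2q)r.\end{aligned}$$
Thus $y\in\mathbb B[x,3r]$, and both tests in (4) hold.

It follows that the last pass has $4^J\le1+8\lambda\ell$. Pass $J$ has at most
$$1+4^J\sum_{j\ge0}(50+5j)4^{-j}\le70\cdot4^J$$
inner steps. Summing over the passes gives the first claim. The second is part of (4). ∎

The next lemma shows that the procedure tolerates a defect of monotonicity of order $\|y-u\|^{3/2}$.

**Lemma 4** *Put $\eta=10^{-2}$. Suppose that, for all $u,y\in C\cap\mathbb B[x,3r]$ and all $a\in H$ with $\|a\|\le3r$,*
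$$\langle\lambda Fu-a,y-u\rangle\ge0\ \Longrightarrow\ \langle\lambda Fy-a,y-u\rangle\ge-\eta\,r^{1/2}\|y-u\|^{3/2}.\tag{5}$$
*Then the output of Procedure 1 satisfies $\|\lambda\bar v+\bar x-t\|\le r/20$.*

*Proof* By rescaling the norm we may assume $r=1$. Let $J$ be the completed pass, and let $K$ be the convex hull of $x$ and of all points $y$ computed in it. By (4), $K\subset C\cap\mathbb B[x,3]$. Put
$$Gy=\lambda Fy+y-t,\qquad G_jy=Gy+(4^j-1)(y-z_j)=\lambda Fy+4^j(y-c_j).$$
By Lemma 2, VI$(G_j,K)$ has a solution $u_j$. With $b_j=(4^j-1)(z_j-u_j)$, this means
$$\langle Gu_j-b_j,y-u_j\rangle\ge0\quad\forall y\in K.\tag{6}$$

Suppose that $u\in K$ and $b\in H$ satisfy $\|b+t-u\|\le3$ and $\langle Gu-b,y-u\rangle\ge0$ for all $y\in K$. Then (5), with $a=b+t-u$, gives
$$\langle Gy-b,y-u\rangle\ge\|y-u\|^2-\eta\|y-u\|^{3/2}\quad\forall y\in K.\tag{7}$$

We prove by induction on $j=0,\dots,J$ that
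$$\|u_j-x\|\le1.1+\sum_{i=1}^j4^{-i},\qquad\|b_j\|\le0.026\,(1-2^{-j}),\qquad\|z_j-u_j\|\le2\cdot4^{-j},\tag{8}$$
$$\|z_{j+1}-u_j\|\le10^{-3}8^{-j}.\tag{9}$$

*Proof of (8) for $j=0$.* By (2), inequality (7) applies to $u=x$ and $b=\lambda v+x-t$, and $\|b\|\le1$. Take $y=u_0$ and use (6), where $b_0=0$. This gives
$$\|u_0-x\|\le1+\eta\|u_0-x\|^{1/2}\le1+\eta\sqrt3\le1.1.$$
Since $z_0=x$, (8) follows.

*Proof that (8) implies (9).* By (8), $u_j\in\mathbb B[x,3/2]$, and (7) applies to $(u_j,b_j)$. For $y\in K$ and $\delta=\|y-u_j\|$ we get
$$\langle G_jy,y-u_j\rangle\ge4^j\delta^2-\eta\delta^{3/2}\ge\tfrac12\,4^j\delta^2-\eta^44^{-3j}.\tag{10}$$
Here we used $\max_{\delta\ge0}(\eta\delta^{3/2}-\gamma\delta^2/2)=27\eta^4/(32\gamma^3)$ for $\gamma>0$.

Consider an inner step with index $j$. Put $\tilde z=y-\nu(Fy-Fz)$ and $w=4^J(z-\tilde z)$. By (3),
$$w-G_jy=4^J(1+q_j)(\hat y-y)\in N_C(y).\tag{11}$$
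Hence $\langle w,y-u_j\rangle\ge\langle G_jy,y-u_j\rangle$. Using $u_j\in\mathbb B[x,2]$, (4) and (10), we obtain
$$\begin{aligned}\|z^+-u_j\|^2&\le\|\tilde z-u_j\|^2\\&=\|z-u_j\|^2-\|z-y\|^2+\|\tilde z-y\|^2-2\cdot4^{-J}\langle w,y-u_j\rangle\\&\le\|z-u_j\|^2-\tfrac34\|z-y\|^2-q_j\|y-u_j\|^2+2q_j\eta^4256^{-j}.\end{aligned}$$
Since $q_j\le1$, we have $\frac12\|z-y\|^2+q_j\|y-u_j\|^2\ge\frac{q_j}3\|z-u_j\|^2$. Therefore
$$\|z^+-u_j\|^2+\tfrac14\|z-y\|^2\le\Big(1-\frac{q_j}3\Big)\|z-u_j\|^2+2q_j\eta^4256^{-j}.\tag{12}$$
Applying (12) $(50+5j)/q_j$ times gives
$$\|z_{j+1}-u_j\|^2\le4e^{-(50+5j)/3}16^{-j}+6\eta^4256^{-j}\le10^{-6}64^{-j},$$
because $e^{-50/3}<10^{-7}$ and $e^{-5/3}<1/4$. This is (9).

*Proof of (8) for $j\ge1$.* Assume (8) and (9) for $j-1$. Put $d=u_j-u_{j-1}$ and $\zeta=z_j-u_{j-1}$, so that $4^j\|\zeta\|\le0.008\cdot2^{-j}$. Combine (7) for $(u_{j-1},b_{j-1})$ at $y=u_j$ with (6) at $y=u_{j-1}$ to get
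$$\langle b_j-b_{j-1},d\rangle\ge\|d\|^2-\eta\|d\|^{3/2}.$$
Since $b_j=(4^j-1)(\zeta-d)$, it follows that
$$4^j\|d\|\le4^j\|\zeta\|+\|b_{j-1}\|+\eta\|d\|^{1/2}.$$
As $\|d\|\le6$, the right-hand side is less than $1$, so $\|d\|\le4^{-j}$. Substituting this bound into the right-hand side gives
$$\|b_j\|\le4^j\|z_j-u_j\|\le4^j(\|\zeta\|+\|d\|)\le\|b_{j-1}\|+0.026\cdot2^{-j}.$$
All three inequalities in (8) follow, and the induction is complete.

In the last inner step, $z=z_{J+1}$ and $q_J=1$. From (9) and (12),
$$\|z-y\|\le2\cdot10^{-3}8^{-J},\qquad\|y-u_J\|\le3\cdot10^{-3}8^{-J}.$$
By (4), $\|w\|\le\frac32\,4^J\|z-y\|\le0.003$. Finally, (11) and the definition of $\bar v$ give
$$\lambda\bar v+\bar x-t=w+b_J-(4^J-1)(y-u_J).$$
The norm of this vector is at most $0.003+0.026+0.003<1/20$. ∎

**Corollary 1** *If $F$ is $\ell$-Lipschitz continuous on $\mathbb B[s_n,3r_n]$ and $\lambda_n\ell\le1/250$, then iteration $n$ is serious.*

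*Proof* For $u,y$ in this ball we have $\|y-u\|\le6r_n$. Hence
$$\lambda_n\langle Fy-Fu,y-u\rangle\ge-\frac{\sqrt6}{250}\,r_n^{1/2}\|y-u\|^{3/2},$$
which implies (5). ∎

We now turn to the outer iterations. Put
$$\varphi^*=P_\Omega\varphi_1,\qquad d_0=\|\varphi_1-\varphi^*\|,\qquad D=d_0+\lambda_1\|F\varphi_1\|,\qquad\Sigma_k=\sum_{n\ge k}\lambda_n\|v_n\|r_n.$$
If the algorithm stops, sums run over the indices generated.

**Lemma 5** *Algorithm 1 is well defined, and:*

*(i) $\|\varphi_n-\varphi_1\|\le d_0$ and $\sum_n\|\varphi_{n+1}-\varphi_n\|^2\le d_0^2$. If the algorithm does not stop, $\{\varphi_n\}$ converges strongly.*

*(ii) $r_n\le12D$, $\|s_n-\varphi_1\|\le14D$ and $\Sigma_1\le288D^2$. If infinitely many iterations are serious, then $r_n\to0$ and $t_n-\varphi_n\to0$.*

*Proof* (i) By Lemma 1 and (2), every pair $(\bar x,\bar v)$ satisfies $\langle\bar v,p-\bar x\rangle\le0$ for $p\in\Omega$. We have $Q_1=H$. If $\Omega\subset Q_k$ for all $k\le n$ and iteration $n$ is serious, then $\Omega\subset E_n\subset Q_{n+1}$. If it is null, then $Q_{n+1}=Q_n$. By induction, all projections exist and $\|\varphi_n-\varphi_1\|\le d_0$.

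By construction, $\varphi_n\in Q_k$ when $n=k+1$, and also when $k$ is a power of two and $n\ge k$. In both cases
$$\|\varphi_n-\varphi_k\|^2\le\|\varphi_n-\varphi_1\|^2-\|\varphi_k-\varphi_1\|^2.$$
The first case gives the bound on the sum and shows that $\|\varphi_n-\varphi_1\|$ is nondecreasing. The second then shows that $\{\varphi_n\}$ is a Cauchy sequence.

(ii) Let iteration $n$ be serious and put $e=\lambda_nv_{n+1}+s_{n+1}-t_n$, so that $\|e\|\le r_n/20$. Since $\varphi_{n+1}\in E_n$,
$$\lambda_n\|v_{n+1}\|^2=\langle v_{n+1},t_n-s_{n+1}+e\rangle\le\langle v_{n+1},t_n-\varphi_{n+1}+e\rangle.$$
Thus $\lambda_n\|v_{n+1}\|\le\|t_n-\varphi_{n+1}\|+r_n/20$, and
$$\begin{aligned}r_{n+1}&\le3\lambda_n\|v_{n+1}\|+\|e\|+\|t_{n+1}-t_n\|\\&\le r_n/5+3\|t_n-\varphi_{n+1}\|+\|t_{n+1}-t_n\|.\end{aligned}\tag{13}$$

Let $n_1<n_2<\cdots$ be the serious iterations and put $n_0=0$. Set $R_k=r_{n_k+1}$, $\Delta_0=0$ and $\Delta_k=\|\varphi_{n_k+1}-\varphi_{n_k}\|$ for $k\ge1$. For $n_k<n\le n_{k+1}$, or for all $n>n_k$ if $n_k$ is the last of these indices, we have
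$$r_n\le R_k,\qquad\lambda_n\|v_n\|\le2^{n_k+1-n}R_k,\qquad\|t_n-\varphi_n\|\le\Delta_k.\tag{14}$$
Hence (13) gives $R_k\le R_{k-1}/5+5\Delta_k+4\Delta_{k-1}$. Minkowski's inequality, applied to partial sums, yields
$$\Big(\sum_kR_k^2\Big)^{1/2}\le\tfrac54(r_1+9d_0)\le12D.$$
All claims in (ii) now follow from (14) and (i). ∎

From now on, $\mathcal B=\mathbb B[\varphi_1,4\cdot10^5D]$, and $L>0$ is a Lipschitz constant of $F$ on $\mathcal B$. By Lemma 5,
$$\mathbb B[s_n,3\cdot10^4r_n]\subset\mathcal B\quad\text{for all }n.\tag{15}$$

**Theorem 1** *Assume (A). If Algorithm 1 does not stop, then $v_n\to0$, and $\{\varphi_n\}$ and $\{s_n\}$ converge strongly to $\varphi^*=P_\Omega\varphi_1$.*

*Proof* By Corollary 1, $\lambda_n\ge\min\{\lambda_1,1/(500L)\}$ for all $n$. Infinitely many iterations are therefore serious. By Lemma 5, $v_n\to0$, and $\{\varphi_n\}$ and $\{s_n\}$ have a common strong limit $p\in C$. Passing to the limit in (2) gives $p\in\Omega$. Since $\|p-\varphi_1\|\le d_0$, we have $p=\varphi^*$. ∎

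For $\varepsilon>0$, let $n_\varepsilon$ be the first index with $\|v_n\|\le\varepsilon$. Let $N(\varepsilon)$ be the total number of inner steps in the iterations $n<n_\varepsilon$. All our rates come from the following count.

**Lemma 6** *Let $1\le k<n_\varepsilon$. Suppose that $\Gamma>0$ and $\ell_k,\dots,\ell_{n_\varepsilon}\in[0,L]$ satisfy, for $k\le n<n_\varepsilon$:*

*(a) $F$ is $(\ell_n+3\Gamma r_n)$-Lipschitz continuous on $\mathbb B[s_n,3r_n]$, and $\ell_{n+1}\ge\ell_n-3\Gamma r_n$;*

*(b) if iteration $n$ is null, then $\ell_n\le\Gamma r_n$.*

*Then the number of inner steps in iterations $k,\dots,n_\varepsilon-1$ is at most*
$$100\log_2\frac{2\sqrt{\Sigma_k}}{\lambda_k\varepsilon}+\frac{1600L\sqrt{\Sigma_k}+3\cdot10^5\,\Gamma\Sigma_k}{\varepsilon}.\tag{16}$$

*Proof* All sums below run over $k\le n<n_\varepsilon$. Put $\kappa_n=\lambda_n\ell_n$ and $g_n=\Gamma\lambda_nr_n$. In this range $\|v_n\|>\varepsilon$ and $(\lambda_n\|v_n\|)^2\le\Sigma_k$. Consequently
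$$\lambda_{n_\varepsilon}\le2\sqrt{\Sigma_k}/\varepsilon,\qquad\sum g_n\le\Gamma\Sigma_k/\varepsilon.\tag{17}$$

In a serious iteration, (a) gives $\kappa_{n+1}\ge2\kappa_n-6g_n$. In a null iteration the same inequality holds, because $\kappa_n\le g_n$ by (b). Summing, we obtain
$$\sum\kappa_n\le L\lambda_{n_\varepsilon}+6\sum g_n.$$

In a null iteration, Corollary 1 gives $1<250(\kappa_n+3g_n)\le1000g_n$. So there are at most $1000\sum g_n$ null iterations. The number of serious iterations minus the number of null ones equals $\log_2(\lambda_{n_\varepsilon}/\lambda_k)$.

By Lemma 3, the number of inner steps is therefore at most
$$100\sum(1+8\kappa_n+24g_n)\le100\Big(\log_2\frac{\lambda_{n_\varepsilon}}{\lambda_k}+8L\lambda_{n_\varepsilon}+2072\sum g_n\Big).$$
Inserting (17) proves (16). ∎

Below, $c$ denotes an absolute constant, and
$$\Lambda(\varepsilon)=\log_2\Big(2+\frac{D}{\lambda_1\varepsilon}\Big).$$

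**Theorem 2** *Assume (A). For every $\varepsilon>0$,*
$$N(\varepsilon)\le c\Big(\Lambda(\varepsilon)+\frac{L^2D^2}{\varepsilon^2}\Big).$$

*Proof* If $n<n_\varepsilon$ is null, Corollary 1 gives $1<250\lambda_nL\le250Lr_n/\varepsilon$. Apply Lemma 6 with $k=1$, $\ell_n=L$ and $\Gamma=250L^2/\varepsilon$. Then use $\Sigma_1\le288D^2$ and $LD/\varepsilon\le1+L^2D^2/\varepsilon^2$. ∎

## 4 An Accelerated Convergence Analysis

Pseudo-monotonicity has so far served only to keep $\Omega$ inside the sets $E_n$. We now use it to verify (5) when $\lambda_n$ is large.

The first inequality is a finite-difference counterpart of the classical fact that $F'(u)$ is positive semidefinite on the orthogonal complement of $Fu$, see [13]. Its proof perturbs a point in the direction of $Fu$, a device used for weak convergence in [22,24].

**Lemma 7** *Let $F$ be pseudo-monotone, let $Fu\ne0$ and $d=y-u$, and let $F$ be $L$-Lipschitz continuous on $\mathbb B[u,\|d\|]$. Then*
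$$\langle Fy-Fu,d\rangle\ge-\frac{2L\|d\|}{\|Fu\|}\,|\langle Fu,d\rangle|.$$

*Proof* Put $e=Fu/\|Fu\|$, $\beta=\langle e,d\rangle$, $d'=d-\beta e$ and $y'=u+d'$. Then $\|d'\|\le\|d\|$ and $\langle Fu,d'\rangle=0$, so $\langle Fy',d'\rangle\ge0$. Hence
$$\langle Fy-Fu,d\rangle=\langle Fy',d'\rangle+\langle Fy-Fy',d'\rangle+\beta\langle Fy-Fu,e\rangle\ge-2L|\beta|\|d\|.\qquad∎$$

The second inequality remains useful near zeros of $F$. We translate and tilt the segment $[u,y]$ simultaneously and compare two quadratic polynomials, in the manner of the S-lemma [19].

**Lemma 8** *Let $F$ be pseudo-monotone and differentiable. Let $d=y-u$, $\delta=\|d\|>0$ and $0<\omega\le1/4$. Suppose that $F'$ is $M$-Lipschitz continuous on $\mathbb B[u,2\delta/\omega]$, where $M>0$, and that*
$$M\delta\le\omega^2\|F'(u)\|.$$
*Then*
$$\langle Fy-Fu,d\rangle\ge-14\,\omega\,|\langle Fu,d\rangle|.$$

*Proof* Write $T=F'(u)$, $\ell=\|T\|>0$, $\alpha=\langle Fu,d\rangle$ and $\Delta=\langle Fy-Fu,d\rangle$. If $\alpha=0$, then $\Delta\ge0$ by pseudo-monotonicity. So let $\alpha\ne0$.

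Choose $p$ with $\|p\|=\delta/\omega$ and $\|Tp\|\ge\frac34\ell\|p\|$. Put $q=\pm\delta\,Tp/\|Tp\|$, with the sign chosen so that $\alpha\langle Tp,q\rangle<0$. Define the quadratic polynomial
$$P(\tau)=\langle Fu+\tau Tp,\ d+\tau q\rangle-\ell\delta^2\tau^2.$$
Its constant term is $\alpha$, and its leading coefficient is $\langle Tp,q\rangle-\ell\delta^2$. We have $|\langle Tp,q\rangle|\ge3\ell\delta^2/(4\omega)$ and $\omega\le1/4$. So the leading coefficient has the sign of $-\alpha$ and modulus at least $\ell\delta^2/(2\omega)$. Thus $P$ has roots $\tau_-<0<\tau_+$ with
$$\sigma:=|\tau_-\tau_+|\le\frac{2\omega|\alpha|}{\ell\delta^2}.\tag{18}$$

For $|\tau|\le1$, put $u_\tau=u+\tau p$ and $y_\tau=y+\tau(p+q)$. These points lie in $\mathbb B[u,2\delta/\omega]$. Their difference $y_\tau-u_\tau=d+\tau q$ has norm at most $2\delta$. Taylor's formula and $M\delta\le\omega^2\ell$ give
$$\langle Fu_\tau,d+\tau q\rangle\ge P(\tau),\tag{19}$$
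$$\langle Fy_\tau,d+\tau q\rangle\le\langle Fy+\tau F'(y)(p+q),\ d+\tau q\rangle+(1+\omega)^2\ell\delta^2\tau^2.\tag{20}$$

Let $h=F'(y)(p+q)-Tp=(F'(y)-T)(p+q)+Tq$. Then
$$\|h\|\le(1+\omega+\omega^2)\ell\delta\le\tfrac{21}{16}\ell\delta,\qquad\|Fy-Fu\|\le\Big(1+\frac{\omega^2}2\Big)\ell\delta\le\tfrac{33}{32}\ell\delta.\tag{21}$$
Subtracting $P(\tau)$ from (20), we obtain
$$\begin{aligned}\langle Fy_\tau,d+\tau q\rangle-P(\tau)&\le\langle Fy-Fu+\tau h,\ d+\tau q\rangle+\tfrac{41}{16}\ell\delta^2\tau^2\\&\le\Delta+B\tau+4\ell\delta^2\tau^2,\end{aligned}$$
where $B=\langle Fy-Fu,q\rangle+\langle h,d\rangle$ satisfies $|B|\le3\ell\delta^2$.

If $\tau\in[-1,1]$ is a root of $P$, then (19) and pseudo-monotonicity give $\langle Fy_\tau,d+\tau q\rangle\ge0$. Hence
$$\Delta+B\tau+4\ell\delta^2\tau^2\ge0.\tag{22}$$
There are three cases.

1. Both roots lie in $[-1,1]$. Take the convex combination of the two inequalities (22) that cancels the linear term. This gives $\Delta\ge-4\ell\delta^2\sigma$.
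2. Exactly one root $\tau$ lies in $[-1,1]$. Then $\tau^2\le|\tau|\le\sigma$, and (22) gives $\Delta\ge-7\ell\delta^2\sigma$.
3. Neither root lies in $[-1,1]$. Then $\sigma>1$, and (21) gives $\Delta\ge-2\ell\delta^2\sigma$.

In every case, (18) yields $\Delta\ge-14\omega|\alpha|$. ∎

**Corollary 2** *Assume (A). Iteration $n$ is serious, whatever the value of $\lambda_n$, in each of the following cases:*

*(i) $\|Fs_n\|\ge1500\,Lr_n$;*

*(ii) $F$ is differentiable, $F'$ is $M$-Lipschitz continuous on $\mathcal B$ with $M>0$, and $\|F'(s_n)\|\ge2\cdot10^7Mr_n$.*

*Proof* Write $r=r_n$. Let $u\ne y$ belong to $\mathbb B[s_n,3r]$, and put $d=y-u$, $\delta=\|d\|\le6r$ and $\chi=\sqrt{\delta/r}/300$. We claim that
$$\langle Fy,d\rangle\ge\langle Fu,d\rangle-\chi|\langle Fu,d\rangle|.\tag{23}$$

In case (i), $\|Fu\|\ge1497Lr$. Therefore
$$\frac{2L\delta}{\|Fu\|}\le\frac{2\sqrt6}{1497}\sqrt{\delta/r}\le\chi,$$
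and (23) follows from Lemma 7 and (15).

In case (ii), $\|F'(u)\|\ge4200^2Mr$. With $\omega=\chi/14$, this says that $M\delta\le\omega^2\|F'(u)\|$. Moreover $2\delta/\omega\le8400\sqrt6\,r$, so $\mathbb B[u,2\delta/\omega]\subset\mathcal B$ by (15). Now (23) follows from Lemma 8.

Suppose that $\|a\|\le3r$ and $\lambda_n\langle Fu,d\rangle\ge\langle a,d\rangle$. Since $\chi<1$, the function $\xi\mapsto\xi-\chi|\xi|$ is increasing. Thus (23) gives
$$\lambda_n\langle Fy,d\rangle\ge\langle a,d\rangle-3\chi r\delta=\langle a,d\rangle-10^{-2}r^{1/2}\delta^{3/2}.$$
This is (5), and Lemma 4 applies. ∎

We can now prove the main result.

**Theorem 3** *Assume (A), and apply Algorithm 1 with any $\varphi_1\in C$, $\lambda_1>0$ and $\theta\in[0,1]$.*

*(i) If $m:=\inf\{\|Fx\|:x\in C\cap\mathcal B\}>0$, then for every $\varepsilon>0$,*
$$N(\varepsilon)\le c\Big(\Lambda(\varepsilon)+\frac{LD}{\varepsilon}\Big(1+\frac{LD}m\Big)\Big).$$

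*(ii) If $F$ is differentiable and $F'$ is $M$-Lipschitz continuous on $\mathcal B$, then for every $\varepsilon>0$,*
$$N(\varepsilon)\le c\Big(\Lambda(\varepsilon)+\frac{LD+MD^2}{\varepsilon}\Big).$$

*(iii) If $F\varphi^*\ne0$, or if the hypothesis of (ii) holds, then $N(\varepsilon)=o(1/\varepsilon)$ as $\varepsilon\to0$. Consequently, the smallest value of $\|v_n\|^2$ obtained within $N$ inner steps is $o(1/N^2)$.*

*Proof* (i) By Corollary 2(i), a null iteration has $m<1500Lr_n$. So Lemma 6 applies with $k=1$, $\ell_n=L$ and $\Gamma=1500L^2/m$. The bound follows from $\Sigma_1\le288D^2$.

(ii) We may take $M>0$, since the case $M=0$ follows by a limit. Put $\ell_n=\|F'(s_n)\|\le L$ and $\Gamma=2\cdot10^7M$. On $\mathbb B[s_n,3r_n]$ we have $\big|\|F'(\cdot)\|-\ell_n\big|\le3Mr_n$, and this ball contains $s_{n+1}$ by Lemma 3. This proves condition (a) of Lemma 6. Condition (b) follows from Corollary 2(ii). Apply Lemma 6 with $k=1$.

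(iii) If the algorithm stops, there is nothing to prove. Otherwise $n_\varepsilon\to\infty$ as $\varepsilon\to0$.

If $F\varphi^*\ne0$, Theorem 1 gives $\|Fs_n\|\ge\|F\varphi^*\|/2$ for all large $n$. As in (i), Lemma 6 then applies for every large $k$, with $\Gamma=3000L^2/\|F\varphi^*\|$. Under the hypothesis of (ii), it applies for every $k$, with $\Gamma=2\cdot10^7M$.

The cost of the first $k-1$ iterations does not depend on $\varepsilon$. Hence, for every large $k$,
$$\limsup_{\varepsilon\to0}\varepsilon N(\varepsilon)\le1600L\sqrt{\Sigma_k}+3\cdot10^5\,\Gamma\Sigma_k.$$
The right-hand side tends to zero as $k\to\infty$, because $\Sigma_1<\infty$.

Finally, let $\varepsilon_N$ be the smallest value of $\|v_n\|$ obtained within $N$ inner steps. Then $\varepsilon_N\to0$ and $N<N(\varepsilon_N/2)$, so $N\varepsilon_N\to0$. ∎

**Remark 3** If $\|F(\cdot)\|$ is weakly lower semicontinuous, it attains its infimum on the weakly compact set $C\cap\mathcal B$. Under the hypotheses of [22, Theorem 1], part (i) therefore applies whenever $F$ has no zero in $C$.

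**Remark 4** Lemmas 7 and 8 use pseudo-monotonicity at points outside $C$, as does the proof of [22, Theorem 1]. If pseudo-monotonicity were assumed only on $C$, the absence of zeros would carry no information. Indeed, any such problem can be rewritten on $C\times\{0\}\subset H\times\mathbb R$ with the operator $(x,\xi)\mapsto(Fx,1)$.

## 5 Illustrations of Sharpness

### 5.1 The exponent cannot be improved

The lower bound for monotone problems is known [16,17,26]. We repeat the construction of Park and Ryu [17], with one extra coordinate, to show that it applies to both classes in Theorem 3.

**Proposition 1** *Let $H$ be infinite-dimensional, let $e_0$ be a unit vector, and let $C=\{x:\langle x,e_0\rangle\ge0\}$. Fix $L,R,m>0$. Consider a deterministic method that evaluates $F$ at $N$ points and returns $s\in C$. There is an affine, monotone, $L$-Lipschitz continuous operator $F$, with $\inf_H\|F\|\ge m$ and $\operatorname{dist}(0,\Omega)=R$, for which every pair $(s,v)$ has $\|v\|\ge LR/(N+1)$.*

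*Proof* Put $k=N+1$. For orthonormal vectors $e_0,e_1,\dots,e_k$ and $\xi_i=\langle x,e_i\rangle$, let
$$Fx=me_0+\frac L2\Big[\Big(\xi_1+\xi_k-\frac{2R}{\sqrt k}\Big)e_1+\sum_{i=2}^k(\xi_i-\xi_{i-1})e_i\Big].$$
On the span of $e_1,\dots,e_k$, the linear part of $F$ is $\frac L2(I-S)$ with $S$ orthogonal. It vanishes on the orthogonal complement. So $F$ is monotone and $L$-Lipschitz continuous. The solutions are given by $\xi_0=0$ and $\xi_1=\dots=\xi_k=R/\sqrt k$.

Let $y_1,\dots,y_N$ be the query points and put $y_k=s$. Once $y_i$ is known, choose $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to $y_1,\dots,y_i$. Then $Fy_i$ depends only on $e_0,\dots,e_i$, so these choices are consistent with all earlier answers.

At $s$ we have $\xi_k=0$. For any pair $(s,v)$, the coordinates of $v$ along $e_1,\dots,e_k$ therefore sum to $-LR/\sqrt k$. Hence $\|v\|\ge LR/k$. ∎

### 5.2 A change of algorithm is needed

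The bound of Theorem 3(ii) fails for [22, Algorithm 1]. Take $C=H=\mathbb R^2\cong\mathbb C$ and $Fx=\mathrm ix/\sqrt N$. In the notation of [22], let $\theta=0$, $\alpha_n=0$, $\nu_1=1$ and $N\ge\mu^{-2}$. The step-size remains equal to $1$, and the iteration becomes
$$\varphi_{n+1}=\frac{\varphi_n}{1+\mathrm i/\sqrt N}.$$
For $\|\varphi_1\|=1$ and all $n\le N$, this gives
$$\|Fs_n\|^2\ge\|s_n-t_n\|^2=\frac1N\Big(1+\frac1N\Big)^{1-n}\ge\frac1{eN}.$$
Here $F$ is linear and $1$-Lipschitz continuous, and the initial distance to the solution is $1$.

## 6 Conclusions

For solvable VIs whose operator is pseudo-monotone on $H$ and Lipschitz continuous on bounded sets, Algorithm 1 converges strongly and requires no constants of the problem. Its smallest squared residual is $O(1/N)$ in general. It is $o(1/N^2)$ when the operator does not vanish at the limit or has a derivative that is Lipschitz continuous on bounded sets. In these two cases the exponent is optimal among dimension-free bounds for deterministic methods.

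We have not improved the general rate for nonsmooth operators that vanish at the limit, and we do not claim that the dependence on $m$ and $M$ is optimal. The absolute constants are large, and the method has not been tested numerically.
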